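# Exact detection of changepoints with a quasi-linear cost, whatever the changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact minimisation of a penalised cost over the number and locations of changepoints. The PELT method solves this problem for a wide range of models, but its linear cost is guaranteed only when changes are frequent and the penalty is fixed. We introduce an exact method that suspends candidate changepoints temporarily, as well as discarding them. We prove that it needs only $n(\log n)^{O(1)}$ evaluations of the segment cost, with no assumption on the number or spacing of the changes and no lower bound on their size. The result holds for smooth convex losses under regularity conditions that allow discrete data, serial dependence and continually drifting parameters. It covers multi-parameter exponential families, generalised linear models and least-squares autoregression, with either the AIC or the SIC penalty. The bound is polynomial in the number of parameters. By contrast, every exact sequential pruning rule needs $n^{2-o(1)}$ evaluations on Gaussian noise of dimension $\log^3 n$.

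## 1. INTRODUCTION

Long time series are often analysed by dividing them into segments and fitting a separate model to each. The feature that changes may be a mean, but it is as likely to be a variance, a vector of frequencies or a set of regression coefficients. A standard estimate of the segmentation minimises the total cost of the fitted models plus a penalty for each changepoint. Optimal Partitioning (Jackson et al., 2005) finds this minimum with $O(n^2)$ evaluations of the segment cost, which is too many for long series.

Killick, Fearnhead and Eckley (2012) added a pruning step to this algorithm. The resulting method, PELT, is exact and applies to essentially any likelihood. They proved that its expected cost is linear if the segment lengths are independent copies of a fixed random variable and the changes are large enough relative to a fixed penalty. As they point out, these conditions exclude both the SIC penalty and series with few changes. In the latter case PELT is quadratic in practice. Much of the later work on exact methods has sought a cost that is close to linear however many changes there are. To our knowledge, no such guarantee has been published for general multi-parameter models.

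We present a method with this guarantee, which we call Suspended Optimal Partitioning (SOP). Pruning asks whether a candidate changepoint can ever be optimal again. SOP also asks whether it can be optimal *soon*, and if not it leaves the candidate unevaluated for a while. The test uses a cumulative sum of scores and requires no geometry in the parameter space. Our main result is that noise alone makes this test effective, for any configuration of changes.

Section 2 gives notation and reviews existing methods. Section 3 introduces SOP, bounds its cost and gives a lower bound for pruning. Section 4 verifies our conditions for three classes of model, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. BACKGROUND

Each observation $y_i$, $i=1,\dots,n$, defines a convex, twice differentiable loss $\gamma_i(\theta)$, such as a negative log-likelihood. The loss may involve covariates or earlier observations. The parameter ranges over a compact convex set $\Theta\subset\mathbb R^d$. For $a\le b$ write
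$$\Gamma_{a,b}(\theta)=\sum_{i=a+1}^b\gamma_i(\theta),\qquad \mathcal C(a,b)=\min_{\theta\in\Theta}\Gamma_{a,b}(\theta),$$
and let $\hat\theta_{a,b}$ be a minimiser. Given a penalty $\beta>0$, we wish to minimise
$$\sum_{j=1}^{m+1}\mathcal C(\tau_{j-1},\tau_j)+\beta m \tag{1}$$
over $m$ and $0=\tau_0<\dots<\tau_{m+1}=n$. All norms are Euclidean or Frobenius.

### 2.1 Optimal Partitioning and PELT

Let $F(t)$ be the minimum of (1) for the first $t$ observations, with $F(0)=-\beta$. Then
$$F(t)=\min_{0\le s<t}Q_t(s)+\beta,\qquad\text{where}\quad Q_t(s)=F(s)+\mathcal C(s,t).$$
PELT discards the candidate $s$ once $Q_t(s)>F(t)$. This is safe because, for every $T>t$,
$$Q_T(s)\ge Q_t(s)+\mathcal C(t,T)>Q_T(t). \tag{2}$$

As in the analysis of PELT, we measure computational cost by the number of segment fits, that is, evaluations of $\mathcal C(s,t)$ and $\hat\theta_{s,t}$. For exponential families and least-squares models, cumulative sums make the time for one fit independent of the length of the segment.

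### 2.2 Stronger pruning rules

Functional pruning (Rigaill, 2015; Maidstone et al., 2017) discards a candidate when it is not optimal for any value of the last segment's parameter. It is very effective when $d=1$. Pishchagina, Rigaill and Runge (2024) approximate it geometrically in low dimensions. Runge, Truong and Querné (2025) give a dual test for exponential families, and Romano et al. (2026) a simple univariate rule based on convex hulls. The evidence that these methods are quasi-linear is mainly empirical.

More is known about the online detection of a single change. For identically distributed data in a $d$-parameter exponential family, an expected $O(\log^d n)$ candidates suffice (Romano et al., 2023; Pishchagina et al., 2023).

## 3. AN EXACT METHOD WITH SUSPENDED CANDIDATES

Suppose that we can compute positive semi-definite matrices $G_i$ with $\nabla^2\gamma_i(\theta)\succeq G_i$ on $\Theta$. For least-squares regression, for example, $G_i=x_ix_i^\top$. Let $\lambda(a,b)$ be the smallest eigenvalue of $\sum_{i=a+1}^bG_i$. The next theorem bounds how much ground a candidate can make up between times $t$ and $T$.

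**Theorem 3.1.** *Let $B$ be a set of candidates with largest element $u$, let $u<t\le T$, and suppose $\lambda(u,t)>0$. Let $s'$ minimise $Q_t$ over $B$, and put*
$$q=\frac{|\nabla\Gamma_{t,T}(\hat\theta_{s',t})|}{\sqrt{\lambda(u,t)}},\qquad \omega(t,T)=q\sqrt{12\beta}+4q^2 .$$
*If $s\in B$ and $Q_t(s)>Q_t(s')+\omega(t,T)$, then $s$ does not minimise $Q_T$ over $B$.*

**Proof.** See Appendix A. □

We set $\omega=\infty$ when $\lambda(u,t)=0$. The allowance $\omega$ is small when the data shared by all the candidates in $B$ are much more informative than the new data. We therefore group candidates by age.

A *tile* of size $L\in\{1,2,4,\dots\}$ is a pair $(B,J)$, where $B=\{jL,\dots,(j+1)L-1\}$ for some $j\ge0$, and $J$ is $B+2L$ or $B+3L$. Here $B$ contains candidates and $J$ contains times. Times beyond $n$ are ignored. Note that $L<t-s<4L$ for $s\in B$ and $t\in J$.

Repeated halving divides $J$ into *dyadic intervals*. For each such interval $I$ with $|I|\ge2$ we form a list $R(I)\subset B$ of the candidates that are not suspended during $I$. The *input list* of $I$ is $B$ if $I=J$, and otherwise is the list of the parent of $I$.

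---

**Algorithm 1: Suspended Optimal Partitioning**

**Initialise:** Set $F(0)=-\beta$ and declare all tiles open.

**Iterate** for $t=1,\dots,n$:

1. For each open tile with $t\in J$, take the longest dyadic interval of $J$ that starts at $t$. Evaluate $Q_t$ on its input list, and call a minimiser $s'$ the *leader* of the tile.
2. Set $F(t)$ to be $\beta$ plus the smallest of $Q_t(t-1)$ and the values found in step 1. Record a minimiser.
3. Close each of these tiles whose leader has $Q_t(s')>F(t)$.
4. For each of the others, take the dyadic intervals $I$ with $|I|\ge2$ that start at $t$, longest first. Let $R(I)$ consist of those $s$ in the input list of $I$ for which
$$Q_t(s)\le Q_t(s')+\max_{T\in I}\omega(t,T).$$

**Output** the changepoints obtained by backtracking from $n$.

---

**Theorem 3.2.** *For all data, Algorithm 1 minimises (1) exactly and uses $O(n^2)$ segment fits.*

**Proof.** See Appendix A. □

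The allowances are obtained from running sums. In total they require $O(n\log^2n)$ gradients of single losses and $O(n\log n)$ eigenvalue calculations.

Dyadic decompositions of such recursions are standard (see Künnemann, Paturi and Schneider, 2017). Postponing a comparison until a bound on its drift has been used up is familiar from kinetic data structures (Basch, Guibas and Hershberger, 1999) and from fast $k$-means (Elkan, 2003).

### 3.1 Quasi-linear Computational Cost of SOP

Let $\xi_j$, $j\in\mathbb Z$, be independent random elements, and let $\mathcal F_i=\sigma(\xi_j:j\le i)$. We assume that $y_i$, $\gamma_i$ and $G_i$ are $\mathcal F_i$-measurable. Their distributions may differ at every time point.

A single number $\kappa\ge2$ bounds all the constants of the problem. We require that $d\le\kappa$, that $|\theta|\le\kappa$ on $\Theta$, that $1/\kappa\le\beta\le\kappa$, and that the following conditions hold.

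**(A1)** Each $\gamma_i$ is three times continuously differentiable. The maximum $H_i$ over $\Theta$ of the norms of its derivatives of orders $0$ to $3$ satisfies $\mathbb E\exp(H_i/\kappa)\le2$.

**(A2)** If $v_i$ is $G_i$, $\nabla\gamma_i(\theta)$ or $\nabla^2\gamma_i(\theta)$ for some $\theta\in\Theta$, then for all $k\ge0$
$$\mathbb E\,|v_i-\mathbb E(v_i\mid\xi_{i-k},\dots,\xi_i)|^2\le\kappa e^{-k/\kappa}.$$

**(A3)** If $b-a\ge\kappa$, then $\sum_{i=a+1}^b\mathbb EG_i\succeq(b-a)\mathrm I/\kappa$. Also, the minimiser $\theta^*_{a,b}$ of $\mathbb E\Gamma_{a,b}$ is at distance at least $1/\kappa$ from the boundary of $\Theta$.

**(A4)** If $\theta^*$ is any of the minimisers in (A3) and $b-a\ge\kappa$, then $\operatorname{Cov}\nabla\Gamma_{a,b}(\theta^*)\succeq(b-a)\mathrm I/\kappa$.

**(A5)** One of the following holds.

* (a) For every $i$, every value of the past, every $\theta\in\Theta$ and every unit vector $e$,
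$$\mathbb P\{\langle e,\nabla\gamma_i(\theta)\rangle\ge1/\kappa\mid\mathcal F_{i-1}\}\ge1/\kappa.$$
* (b) The loss is $|y_i-\theta x_i|^2/2$, where $y_i$ may be a vector and $x_i$ stacks $1,y_{i-1},\dots,y_{i-p}$ for some $p\ge0$. Given $\mathcal F_{i-p-1}$, the vector $(y_{i-p},\dots,y_i)$ is Gaussian with covariance at least $\mathrm I/\kappa$.

**Theorem 3.3.** *There is an absolute constant $K$ such that, under these conditions and for $n\ge3$, Algorithm 1 uses at most*
$$n(\kappa\log n)^K$$
*segment fits and list operations, both in expectation and with probability at least $1-1/n$.*

**Proof.** See Appendices B to D. □

Conditions (A1) to (A3) ask for smoothness, short memory and identifiability. Conditions (A4) and (A5) say that the data are noisy, over long stretches and in single observations respectively. None of them refers to changepoints, and the model need not be correctly specified. For a fixed model with the AIC or SIC penalty we can take $\kappa=O(\log n)$. The cost is then $O(n\log^{2K}n)$, with an exponent that does not depend on $d$.

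The main step in the proof is the following bound on the number of near ties.

**Proposition 3.4.** *There is an absolute constant $K'$ such that, under the same conditions and with probability at least $1-1/n$,*
$$\#\Big\{s\in B:Q_t(s)\le\min_BQ_t+\varepsilon\Big\}\le(\kappa\log n)^{K'}(1+L\varepsilon^2)$$
*for every tile $(B,J)$ of every size $L$, every $t\in J$ and every $\varepsilon>0$.*

Up to logarithms, the allowance for an interval of length $\ell$ is $\sqrt{\ell/L}$. Its list therefore has about $\ell$ members, which is one for each time point that it serves.

The rate $L\varepsilon^2$ is that for the near-maxima of Brownian motion, which Grill, Valko and Munos (2018) used to optimise a Brownian path. The principle that noise separates near-optimal solutions also underlies smoothed analysis (Beier and Vöcking, 2006). Here $Q_t(s)$ is itself a minimum over all earlier segmentations, and its drift is arbitrary. We show that, whatever the drift, the chance of approaching a given level is not much greater than the chance of clearly passing it. Many approaches to the optimal level are then unlikely, since that level is never passed.

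### 3.2 The Limits of Pruning

Call an algorithm a *sequential pruning algorithm* if it has two properties. At time $t$ it evaluates $Q_t(s)$ for every candidate not yet discarded. It discards $s$ at time $t$ only if there is no continuation of $y_1,\dots,y_t$, of any length, for which $s$ is the unique optimal last changepoint. PELT and the pruned versions of Optimal Partitioning in Section 2.2 have this form.

Runge, Truong and Querné (2025) construct deterministic sequences on which such algorithms discard nothing. In moderate dimensions, pure noise is almost as bad.

**Theorem 3.5.** *There are absolute constants $c,C>0$ for which the following holds. Let the $y_i$ be independent $N(0,\mathrm I_d)$, let $\gamma_i(\theta)=|y_i-\theta|^2/2$, and let $\Theta$ contain the ball of radius $2\sqrt d$ about the origin. Suppose that $n\ge C$, $d\ge C\log^2n$ and $\beta\ge Cd$. Then, with probability at least $1-1/n$, every sequential pruning algorithm uses at least*
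$$c\,\frac{n^2d}{\beta\log n}$$
*segment fits.*

**Proof.** See Appendix E. □

Take $d=\lceil\log^3n\rceil$, $\beta=d\log n$ and $\Theta$ equal to this ball. Every sequential pruning algorithm then needs at least $cn^2/\log^2n$ fits. The conditions of Theorem 3.3 hold with $\kappa=O(d\log n)$, using (A5b) with $p=0$. So SOP, which suspends candidates and reads ahead in the data, needs only $n(\log n)^{O(1)}$.

## 4. EXAMPLES

In each example the true parameters $\theta_1,\dots,\theta_n$ form an arbitrary sequence in a fixed compact set, and (A1) to (A5) hold with constants that do not depend on this sequence or on $n$. A random sequence independent of the noise is covered by conditioning. We write $c$ and $C$ for positive constants depending on the model.

### 4.1 Changes in an Exponential Family

Let the $y_i$ be independent sufficient statistics from a regular minimal exponential family, so that $\gamma_i(\theta)=A(\theta)-\langle\theta,y_i\rangle$. This includes Normal data with changes in variance, in mean and variance, or in a covariance matrix. It also includes Poisson and categorical data.

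Take $\Theta$ inside the natural parameter space, and large enough that the image of its interior under $\nabla A$ contains the convex hull of the possible means. Then (A1) to (A3) hold with $G_i=c\mathrm I$. The point $\nabla A(\theta)$ is interior to the convex hull of the common support, so $\langle e,\nabla A(\theta)-y_i\rangle$ is positive with positive probability. Compactness gives (A5a). Applying (A5a) to $e$ and $-e$ bounds the variance of each score from below, and independence gives (A4).

### 4.2 Changes in Regression

Consider Gaussian linear, logistic or Poisson regression, with $\gamma_i(\theta)=A(\theta^\top x_i)-y_i\theta^\top x_i$. Let the pairs $(x_i,y_i)$ be independent. Let the $x_i$ be bounded and identically distributed, with a non-singular second moment matrix.

We have $\mathbb E\gamma_i(\theta)\ge c|\theta|-C$ for all $\theta$. Hence (A1) to (A3) hold when $\Theta$ is a large enough ball, with $G_i=cx_ix_i^\top$. The score in direction $e$ is $(e^\top x_i)\{A'(\theta^\top x_i)-y_i\}$. Its first factor exceeds $c$ in absolute value with probability at least $c$. Given $x_i$, its second factor is above $c$, and is below $-c$, each with probability at least $c$. This gives (A5a), and (A4) follows as before.

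### 4.3 Changes in an Autoregression

Let $y_i=\theta_i^\top x_i+\sigma_i\xi_i$ for $i\in\mathbb Z$, where $x_i=(1,y_{i-1},\dots,y_{i-p})^\top$ and the $\xi_i$ are standard Normal. Suppose that the intercepts are bounded, that $c\le\sigma_i\le C$, and that the absolute values of the lag coefficients sum to at most $\rho<1$. We use the least-squares loss, with $G_i=x_ix_i^\top$ and $\Theta$ a large ball.

The series has bounded means and geometrically decaying moving-average coefficients, which gives (A1) and (A2). The innovations are obtained from the series by a banded affine map with bounded coefficients. Any stretch of the series therefore has covariance at least $c\mathrm I$, even given its past. This gives (A3) and (A5b).

For (A4), eliminate the intercept from the normal equations for $\theta^*_{a,b}$. The resulting second moment matrix of $(y_i,\dots,y_{i-p})$ has eigenvalues in $[c,C]$ and is within $O(1/(b-a))$ of a Toeplitz matrix. The Yule–Walker polynomial of a positive definite Toeplitz matrix has no zero in the closed unit disc (Brockwell and Davis, 1991, Section 8.1). For long intervals, the polynomials $\phi(z)=1-\sum_{j\ge1}\theta^*_jz^j$ therefore lie in a compact set of polynomials with this property.

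Let $e=(e_0,\dots,e_p)$ be a unit vector and put $e(z)=\sum_{j\ge1}e_jz^j$. The variable $\langle e,\nabla\Gamma_{a,b}(\theta^*)\rangle$ is a quadratic polynomial in Gaussian data. Its variance is at least $c(|H|^2+|g|^2)$, where $H$ is its Hessian and $g$ its gradient at the mean.

Away from the ends of the interval, $H$ is banded Toeplitz with symbol $-2\operatorname{Re}\{e(z)\overline{\phi(z)}\}$. If this symbol vanishes on the unit circle, then so does the real part of $e(z)/\phi(z)$. That function is analytic on the closed disc and zero at the origin, so $e(z)\equiv0$. By compactness, $|H|^2\ge c(b-a)\sum_{j\ge1}e_j^2$ for long intervals. If $\sum_{j\ge1}e_j^2$ is small, the interior coordinates of $g$ are close to $-e_0\phi(1)$, and so $|g|^2\ge c(b-a)$. This proves (A4).

## 5. DISCUSSION

Frequent changes are not needed for exact segmentation to be fast. For a broad class of models, noise in the data is enough to give a quasi-linear number of segment fits, provided that candidates can be set aside temporarily.

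The result has limitations. We have not optimised $K$, the value given by our proof is large, and we make no claim about running times at practical sample sizes. Where the theorem of Killick, Fearnhead and Eckley (2012) applies, it gives a strictly linear bound under weaker moment conditions and without convexity. We fit parameters in a compact set, and we do not cover costs that select a model order within each segment. Finally, in models such as logistic regression, the time for a single fit grows with the length of the segment.

Whether a strictly linear expected cost is possible for all configurations of changes remains open.

## APPENDIX

### A. Proofs of Theorems 3.1 and 3.2

We use two consequences of the definition of $F$. First, for $s\le u$ and any $\theta$ we have $F(u)\le F(s)+\Gamma_{s,u}(\theta)+\beta$. Hence, for $s\le u<T$,
$$Q_T(s)\le Q_T(u)+\varepsilon\quad\Longrightarrow\quad\Gamma_{u,T}(\hat\theta_{s,T})\le\mathcal C(u,T)+\beta+\varepsilon. \tag{3}$$
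Second, for $s\le a<b\le T$, refitting the stretch $(a,b]$ gives $F(T)\le F(s)+\Gamma_{s,a}(\theta)+\mathcal C(a,b)+\Gamma_{b,T}(\theta)+3\beta$. Hence
$$Q_T(s)\le F(T)\quad\Longrightarrow\quad\Gamma_{a,b}(\hat\theta_{s,T})\le\mathcal C(a,b)+3\beta. \tag{4}$$

*Proof of Theorem 3.1.* Suppose that $s$ minimises $Q_T$ over $B$. Put $\theta=\hat\theta_{s,T}$, $\theta'=\hat\theta_{s',t}$ and $x=\Gamma_{t,T}(\theta')-\Gamma_{t,T}(\theta)$. From
$$Q_t(s)+\Gamma_{t,T}(\theta)\le Q_T(s)\le Q_T(s')\le Q_t(s')+\Gamma_{t,T}(\theta')$$
we get $0\le Q_t(s)-Q_t(s')\le x$.

By (3), $\Gamma_{u,t}(\theta')\le\mathcal C(u,t)+\beta$ and $\Gamma_{u,T}(\theta)\le\Gamma_{u,T}(\theta')+\beta$. Together these give $\Gamma_{u,t}(\theta)\le\mathcal C(u,t)+2\beta+x$. Strong convexity now yields
$$|\theta-\theta'|^2\le2|\theta-\hat\theta_{u,t}|^2+2|\theta'-\hat\theta_{u,t}|^2\le\frac{12\beta+4x}{\lambda(u,t)}.$$
By convexity, $x\le|\nabla\Gamma_{t,T}(\theta')|\,|\theta-\theta'|$. So $x^2\le q^2(12\beta+4x)$, which implies $x\le\omega(t,T)$. □

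*Proof of Theorem 3.2.* We claim that each list $R(I)$ contains every minimiser of $Q_T$ over $B$, for every $T\in I$. By induction this is true of the input list of $I$. The leader at the start of $I$ therefore minimises $Q_t$ over all of $B$, and Theorem 3.1 proves the claim.

Let $s\le T-2$ be an optimal last changepoint at time $T$. Take the largest power of two $L$ with $\lfloor T/L\rfloor-\lfloor s/L\rfloor\ge2$. By maximality this difference is 2 or 3, so $s\in B$ and $T\in J$ for some tile. By (2) this tile was not closed before time $T$, and by the claim $Q_T(s)$ is evaluated. So $F(T)$ is computed correctly.

There are at most $2n/L$ tiles of size $L$, and each uses $O(L^2)$ fits and list operations. Summing over $L$ gives $O(n^2)$. □

### B. Preliminary Lemmas

Put $\Lambda=\kappa\log n$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. By the quadratic bound above, we may assume that $n$ exceeds any fixed power of $\Lambda$.

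An event is *very likely* if it fails with probability $O(e^{-c\Lambda^2})$, with absolute constants. An intersection of $n^{O(d)}$ very likely events is very likely. Write $\tilde\Gamma_{a,b}=\Gamma_{a,b}-\mathbb E\Gamma_{a,b}$.

**Lemma B.1.** *There is $k_0\lesssim1$ such that, very likely, the following hold for all $i$, all $a<b$ and all $\theta\in\Theta$.*

1. *$H_i\le\kappa\Lambda^2$.*
2. *$|\nabla\tilde\Gamma_{a,b}(\theta)|+|\nabla^2\tilde\Gamma_{a,b}(\theta)|\lesssim\sqrt{b-a}$.*
3. *If $b-a\ge k_0$, then $\lambda(a,b)\ge(b-a)/(2\kappa)$, $|\hat\theta_{a,b}-\theta^*_{a,b}|\lesssim(b-a)^{-1/2}$ and $\nabla\Gamma_{a,b}(\hat\theta_{a,b})=0$.*
4. *$|\nabla\Gamma_{a,b}(\hat\theta_{a,b})|\lesssim1$. If $\Gamma_{a,b}(\theta)\le\mathcal C(a,b)+3\beta+1$, then $|\theta-\hat\theta_{a,b}|\lesssim(b-a)^{-1/2}$ and $|\nabla\Gamma_{a,b}(\theta)|\lesssim\sqrt{b-a}$.*

*Proof.* Part 1 follows from (A1) and Markov's inequality.

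Let $v_i$ be as in (A2) and let $k=\lceil\kappa\Lambda^2\rceil$. Let $v_i'$ be the projection of $\mathbb E(v_i\mid\xi_{i-k},\dots,\xi_i)$ onto the ball of radius $\kappa\Lambda^2$. Since $|v_i|\le H_i$, conditions (A1) and (A2) give $\mathbb E|v_i-v_i'|^2=O(e^{-\Lambda^2/4})$. Thus $\sum_i|v_i-v_i'|\le1$, both very likely and in $L^2$.

The $v_i'$ are independent within each residue class modulo $k+1$. Apply Hoeffding's inequality to each class and coordinate. For any fixed set $S$ of indices this gives
$$\Big|\sum_{i\in S}(v_i'-\mathbb Ev_i')\Big|\lesssim\sqrt{|S|}, \tag{5}$$
both very likely and in $L^2$. Part 2 follows on an $n^{-2}$-net of $\Theta$, and part 1 extends it to all of $\Theta$.

Taking $v_i=G_i$ and using (A3) gives the bound on $\lambda(a,b)$. Strong convexity gives $\lambda(a,b)|\hat\theta_{a,b}-\theta^*_{a,b}|\le2|\nabla\tilde\Gamma_{a,b}(\theta^*_{a,b})|$. For large enough $k_0$ this places $\hat\theta_{a,b}$ in the interior of $\Theta$, proving part 3.

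Part 4 follows from parts 1 and 3 when $b-a\ge k_0$. Otherwise it follows from part 1 and the boundedness of $\Theta$. □

We shall use the following form of Theorem 1.1 of Zaitsev (1987), combined with Strassen's theorem. Let $U$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $\tau$. For each $x>0$, $U$ can be coupled with a centred Gaussian vector $Z$ of the same covariance so that
$$\mathbb P(|U-Z|>x)\le Cd^{5/2}\exp\{-x/(Cd^{5/2}\tau)\},$$
where $C$ is absolute.

**Lemma B.2.** *There is $w_0\lesssim1$ with the following property. Let $\theta^*$ be as in (A4) and let $w=b-a\ge w_0$. There is a centred Gaussian vector $Z$ with covariance at least $w\mathrm I/(4\kappa)$ such that, very likely,*
$$|\nabla\tilde\Gamma_{a,b}(\theta^*)-Z|\lesssim w^{3/8}.$$
*It is a function of $\xi_{a+1},\dots,\xi_b$ and an independent auxiliary variable.*

*Proof.* Take $v_i=\nabla\gamma_i(\theta^*)$ in the previous proof. Cut $(a,b]$ into blocks of length $\lceil w^{1/4}\rceil$, the last possibly shorter, and delete the first $k$ indices of each. Let $U$ be the sum of $v_i'-\mathbb Ev_i'$ over the remaining indices.

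The number of deleted indices is $\lesssim w^{3/4}$. So (5) gives $|\nabla\tilde\Gamma_{a,b}(\theta^*)-U|\lesssim w^{3/8}$, very likely and in $L^2$. By (A4), $U$ has covariance at least $w\mathrm I/(4\kappa)$ if $w_0$ is large enough. The contribution of each block to $U$ depends only on the innovations in that block, and has norm $\lesssim w^{1/4}$. Zaitsev's theorem completes the proof. □

**Lemma B.3.** *Let $Z$ be Gaussian with covariance at least $\sigma^2\mathrm I$. Let $v_1,\dots,v_N$, with $N\le n$, have norm at most $\sigma/\sqrt{\log n}$. Suppose that each point of a set $E$ is moved into a set $E^+$ by adding some $v_j$. Then*
$$\mathbb P(Z\in E)\le13N\,\mathbb P(Z\in E^+)+1/n.$$

*Proof.* Under the law of $Z+v_j$, the log-likelihood ratio of that law to the law of $Z$ is $N(\alpha^2/2,\alpha^2)$, where $\alpha^2\le1/\log n$. It exceeds $5/2$ with probability at most $n^{-2}$. So $\mathbb P(Z+v_j\in E^+)\le e^{5/2}\,\mathbb P(Z\in E^+)+n^{-2}$. Now sum over $j$. □

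**Lemma B.4.** *Let $(\mathcal G_j)$ be a filtration with at most $n$ steps, and let $A\ge1$. Suppose that events $E_j,E_j^+\in\mathcal G_j$ satisfy*
$$\mathbb P(E_j\mid\mathcal G_{j-1})\le A\,\mathbb P(E_j^+\mid\mathcal G_{j-1})+1/n.$$
*Then the probability that at least $x$ of the $E_j$ occur, and none of the $E_j^+$, is at most $e^{1-x/(2A)}$.*

*Proof.* The variable $(1+\mathbf 1_{E_j}/A)(1-\mathbf 1_{E_j^+})$ has conditional mean at most $1+1/n$. The product of these variables therefore has mean at most $e$. On the event in question the product is at least $(1+1/A)^x\ge e^{x/(2A)}$. □

### C. Proof of Proposition 3.4

We show that the conclusion is very likely. Let $W=\Lambda^{K_1}$, where $K_1$ is a sufficiently large absolute constant. Until the last line of the proof, the exponents hidden in $\lesssim$ do not depend on $K_1$.

Fix a tile, a time $t\in J$, and $\varepsilon$ with
$$WL^{-1/2}\le\varepsilon\le W^{-3}. \tag{6}$$
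In particular $L\ge W^8$. Put $a=\min B$, $u=\max B$ and $\theta^*=\theta^*_{u,t}$. Let $\mathcal N$ be the set of $s\in B$ with $Q_t(s)\le\min_BQ_t+\varepsilon$. We shall prove that, very likely,
$$|\mathcal N|\lesssim WL\varepsilon^2. \tag{7}$$
Pathwise estimates below are made on the very likely events of Lemmas B.1 and B.2. We never condition on these events.

**Step 1: a near-optimal candidate has a jump that is not too small.**

Let $s\in\mathcal N$ with $s>0$, and let $r$ be an optimal last changepoint at time $s$. Put
$$\theta^-=\hat\theta_{r,s},\qquad\theta^+=\hat\theta_{s,t},\qquad\delta_s=|\theta^+-\theta^-|.$$
We claim that
$$\delta_s^2\min(s-r,L)\gtrsim1. \tag{8}$$

We first show that, very likely, for every $\theta\in\Theta$,
$$\eta(\theta):=\max_{s'\in B}\{\Gamma_{s',t}(\theta)-\mathcal C(s',t)\}\gtrsim1. \tag{9}$$
Take $m=\lceil\Lambda^2\rceil$ disjoint windows in $(a,u]$, each of length $w=\lfloor(L-1)/m\rfloor$. Let $\Gamma^{(j)}$ be the loss on window $j$, and let $Z_j$ be given by Lemma B.2. For fixed $\theta$, the events
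$$|\mathbb E\nabla\Gamma^{(j)}(\theta)+Z_j|\ge\tfrac14\sqrt{w/\kappa}$$
are independent, and each has probability at least $1/2$. So, very likely, at least one occurs for each $\theta$ in an $n^{-2}$-net of $\Theta$.

Suppose now that $\eta(\theta)\le1$. Taking $s'=u$ gives $|\theta-\theta^*|\lesssim L^{-1/2}$. By Lemmas B.1 and B.2, $\nabla\Gamma^{(j)}(\theta)$ then differs from $\mathbb E\nabla\Gamma^{(j)}(\theta)+Z_j$ by $\lesssim w^{3/8}$. Since $L\ge W^8$, some $j$ has $|\nabla\Gamma^{(j)}(\theta)|\gtrsim\sqrt L$. On the other hand, parts 1 and 3 of Lemma B.1 give $|\nabla\Gamma_{s',t}(\theta)|\lesssim\sqrt{\eta(\theta)L}$ for all $s'\in B$. As $\nabla\Gamma^{(j)}(\theta)$ is a difference of two such gradients, (9) follows.

For $r<s'<t$ define $\Delta(s')=\mathcal C(r,t)-\mathcal C(r,s')-\mathcal C(s',t)$. Then
$$Q_t(s')\le Q_t(r)+\beta-\Delta(s'),$$
with equality at $s'=s$. If $r\in B$, this gives $\Delta(s)\ge\beta-\varepsilon$. If $r<a$, it gives
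$$\Delta(s)\ge\max_{s'\in B}\Delta(s')-\varepsilon\ge\eta(\hat\theta_{r,t})-\varepsilon.$$
In both cases $\Delta(s)\gtrsim1$.

Finally, $\Delta(s)$ is at most $\Gamma_{r,s}(\theta^+)-\Gamma_{r,s}(\theta^-)$, and also at most $\Gamma_{s,t}(\theta^-)-\Gamma_{s,t}(\theta^+)$. Taylor's theorem and Lemma B.1 give $1\lesssim\delta_s+\delta_s^2\min(s-r,4L)$. This implies (8).

**Step 2: reduction to an adapted process.**

By (3) and Lemma B.1, for each $s\in\mathcal N$ the estimate $\theta^+$ lies in a deterministic set
$$D=\{\theta\in\Theta:|\theta-\theta^*|\le\rho\},\qquad\rho\lesssim L^{-1/2}.$$
For $z\in\mathbb Z^d$ and $s\in B$ define
$$\psi(\theta)=\mathbb E\Gamma_{a,t}(\theta)+\langle z,\theta\rangle,\qquad X_s=\max_{\theta\in D}\{\Gamma_{a,s}(\theta)-\psi(\theta)\}-F(s).$$
For any triple $(r,\theta^-,\theta^+)$ with $r\le s$, $\theta^-\in\Theta$ and $\theta^+\in D$, define
$$V_s(r,\theta^-,\theta^+)=\Gamma_{a,s}(\theta^+)-\psi(\theta^+)-F(r)-\beta-\Gamma_{r,s}(\theta^-).$$
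For fixed $z$, both $X_s$ and $V_s$ are $\mathcal F_s$-measurable, and $V_s\le X_s$.

Suppose that $z$ is a nearest lattice point to $\nabla\tilde\Gamma_{a,t}(\theta^*)$, so that $|z|\le n$. By part 2 of Lemma B.1, the oscillation of $\Gamma_{a,t}-\psi$ on $D$ is $\lesssim\rho+\sqrt L\rho^2\lesssim L^{-1/2}$. By (6), its values on $D$ lie in some interval $[c_0,c_0+\varepsilon]$. Therefore $X_s\le-Q_t(s)+c_0+\varepsilon$ for all $s\in B$. For $s\in\mathcal N$ we have $X_s\ge-Q_t(s)+c_0$, and the same lower bound holds for $V_s$ at the triple of Step 1.

Let $s_0=\min\mathcal N$ and $M=X_{s_0}-2\varepsilon$. We conclude that
$$X_s\le M+4\varepsilon\ \text{ for all }s\in B,\qquad V_s\ge M\ \text{ for all }s\in\mathcal N\setminus\{s_0\}, \tag{10}$$
where $V_s$ is evaluated at the triple of Step 1.

There are $n^{O(d)}$ possible pairs $(z,s_0)$. By a union bound we may therefore treat both as fixed, and count the $s>s_0$ that have a triple satisfying (8) and $V_s\ge M$, on the event that $\max_BX_s\le M+4\varepsilon$. The level $M$ is now $\mathcal F_{s_0}$-measurable.

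**Step 3: jumps of size at most $1/W$.**

Divide these jumps into classes $\delta<\delta_s\le2\delta$, with $\delta=2^{-j}/W$ and $j\ge1$. By (8) we need only $O(\log n)$ classes, each with $\delta^2\gtrsim1/L$. Fix one, and put
$$w=\lceil W(1+\varepsilon^2/\delta^2)\rceil.$$
Then $w_0\le w\lesssim WL\varepsilon^2$. Also $w\le4/(W\delta^2)$, so (8) gives $r\le s-w$ for every candidate in the class.

At most $w$ candidates have $s_0\le s<s_0+w$. Consider the remaining $s\in B$ in one residue class modulo $w$. Their windows $(s-w,s]$ are disjoint. Let $Z_s$ be given by Lemma B.2 for this window and $\theta^*$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and the auxiliary variables of the windows up to $s$. Then $Z_s$ is independent of $\mathcal G_{s-w}$.

Define the $\mathcal G_{s-w}$-measurable function
$$h_s(x)=\max\big\{V_{s-w}(r,\theta^-,\theta^+)+\mathbb E\Gamma_{s-w,s}(\theta^+)-\mathbb E\Gamma_{s-w,s}(\theta^-)+\langle x,\theta^+-\theta^-\rangle\big\}.$$
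The maximum is over triples with $r\le s-w$ and $\delta\le|\theta^+-\theta^-|\le2\delta$. Both parameters in such a triple are within $2\delta+\rho$ of $\theta^*$. By Lemmas B.1 and B.2, at $x=Z_s$ the expression in braces differs from $V_s(r,\theta^-,\theta^+)$ by
$$\lesssim\delta\{w^{3/8}+\sqrt w(\delta+\rho)\}\lesssim\delta\sqrt w\,W^{-1/8}. \tag{11}$$

Put $\sigma^2=w/(4\kappa)$ and $g=\delta\sigma/\sqrt{d\log n}$. Then $g\gtrsim\delta\sqrt w\ge\varepsilon\sqrt W$. For large $K_1$, the error in (11) is at most $g/4$, and $g\ge10\varepsilon$. Define
$$E_s=\{h_s(Z_s)\ge M-g/4\},\qquad E_s^+=\{h_s(Z_s)\ge M+3g/4\}.$$
Each candidate being counted gives an occurrence of $E_s$. An occurrence of $E_s^+$ would give $X_s\ge M+g/2\ge M+5\varepsilon$, contrary to (10).

At any $x$, the maximising triple has a coordinate of $\theta^+-\theta^-$ of absolute value at least $\delta/\sqrt d$. Moving that coordinate of $x$ by $\sigma/\sqrt{\log n}$ in the appropriate direction increases $h_s$ by at least $g$. Lemma B.3 therefore gives
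$$\mathbb P(E_s\mid\mathcal G_{s-w})\le26d\,\mathbb P(E_s^+\mid\mathcal G_{s-w})+1/n.$$
By Lemma B.4, very likely the residue class contributes $\lesssim1$ candidates. Summing over residue classes and over $\delta$ gives a total of $\lesssim WL\varepsilon^2$.

**Step 4: jumps larger than $1/W$.**

Now let $E_s$ be the event that some triple with $r<s$ and $|\theta^+-\theta^-|\ge1/W$ has $V_s\ge M$.

Suppose that (A5a) holds. On $E_s$ choose such a triple $\mathcal F_s$-measurably. By convexity,
$$V_{s+1}-V_s=\gamma_{s+1}(\theta^+)-\gamma_{s+1}(\theta^-)\ge\langle\nabla\gamma_{s+1}(\theta^-),\theta^+-\theta^-\rangle.$$
With conditional probability at least $1/\kappa$, this is at least $1/(\kappa W)\ge5\varepsilon$. Apply Lemma B.4 for $s_0\le s<u$, with $A=\kappa$ and $E_s^+=\{X_{s+1}\ge M+5\varepsilon\}$. Very likely, the number of these candidates is $\lesssim1$.

Suppose instead that (A5b) holds. Add to $E_s$ the requirement $|x_s|^2\le\kappa\Lambda^2$, which is harmless because $|x_s|^2\le H_s$. For $s>s_0+p$, condition on $\mathcal F_{s-p-1}$ and regard $X_s$ as a function of $Y=(y_{s-p},\dots,y_s)$.

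Take a value of $Y$ at which $E_s$ holds. Freeze the corresponding triple, together with the segmentation and parameters that attain $F(r)$. Then $V_s$ becomes a quadratic polynomial $\pi$ that is at most $X_s$ everywhere and at least $M$ at the chosen value. Its second derivatives are $\lesssim1$, and it depends on $y_s$ only through the term
$$\langle y_s,(\theta^--\theta^+)x_s\rangle.$$
Put $\tau=(2\kappa\log n)^{-1/2}$. Since $|\theta^--\theta^+|\ge1/W$ and $|x_s|\lesssim1$, one of two cases occurs.

* Some coordinate of $(\theta^--\theta^+)x_s$ is $\gtrsim1/W$ in absolute value. Moving the corresponding coordinate of $y_s$ by $\tau$ in the appropriate direction increases $\pi$ by $\gtrsim1/W$.
* Some lag coefficient in $\theta^--\theta^+$ is $\gtrsim1/W$ in absolute value. This coefficient is the mixed derivative of $\pi$ in one coordinate of $y_s$ and one lagged coordinate. Let $v$ move the first by $\tau$ and the second by $\pm\tau W^{-3/2}$, with the sign that makes the mixed term positive. The mixed term is then $\gtrsim W^{-5/2}$, and the only other quadratic term is $\lesssim W^{-3}$ in absolute value. So one of $v$ and $-v$ increases $\pi$ by $\gtrsim W^{-5/2}$.

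By (6), in both cases one of at most $6d$ fixed shifts moves $Y$ into $E_s^+=\{X_s\ge M+5\varepsilon\}$. Apply Lemmas B.3 and B.4 along each residue class modulo $p+1$. Again, very likely, the number of candidates is $\lesssim1$.

Steps 3 and 4 prove (7). Take a union bound over tiles, times and the values $\varepsilon=2^jWL^{-1/2}$ that satisfy (6). For other values of $\varepsilon$, and for $L<W^8$, use monotonicity in $\varepsilon$ and the trivial bound $|\mathcal N|\le L$. This gives $|\mathcal N|\lesssim W^8(1+L\varepsilon^2)$ in all cases. As $W$ is a fixed power of $\Lambda$, the proposition follows. □

### D. Proof of Theorem 3.3

Work on the very likely events of Lemma B.1 and Appendix C. Each list is the input list of two intervals, so a tile uses $O(L+\sum_I|R(I)|)$ fits and list operations. If $L<k_0$, this is $O(L^2)\lesssim L$.

Suppose that $L\ge k_0$, and fix a dyadic length $\ell\le L$. Consider an interval $I$ of length $\ell$, starting at $t$, which is not the last of that length for which a list is formed. The tile then survives step 3 of the algorithm at time $t+\ell$. Let $\theta'$ and $\theta''$ be the fitted parameters of its leaders at times $t$ and $t+\ell$.

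By (3), (4) and part 4 of Lemma B.1, both parameters are within $\lesssim L^{-1/2}$ of $\hat\theta_{u,t}$. The same results give $|\nabla\Gamma_{t,T}(\theta'')|\lesssim\sqrt\ell$ for $T\in I$. Hence
$$|\nabla\Gamma_{t,T}(\theta')|\lesssim\sqrt\ell+\ell L^{-1/2}\lesssim\sqrt\ell.$$
Since $\lambda(u,t)\gtrsim L$, it follows that $\omega(t,T)\lesssim\sqrt{\ell/L}$ for all $T\in I$. The leader minimises $Q_t$ over all of $B$, so Proposition 3.4 gives $|R(I)|\lesssim\ell$.

There are at most $L/\ell$ lists for intervals of length $\ell$, and the last has size at most $L$. Summing over $\ell$, the tile costs $\lesssim L$. There are at most $2n/L$ tiles of each of $O(\log n)$ sizes, so the total cost is $\lesssim n$.

The exceptional event has probability at most $1/n$, and on it the cost is $O(n^2)$. This gives the bound in expectation. □

### E. Proof of Theorem 3.5

We may assume $\beta\le dn/\log n$, since otherwise the claimed bound is at most $n$.

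Suppose that, for some $\theta\in\Theta$, a candidate $s<t$ is the unique minimiser of $F(r)+\Gamma_{r,t}(\theta)$ over $0\le r\le t$. Continue the series with $N$ copies of $\theta$. For $r\le t$ we have $Q_{t+N}(r)\to F(r)+\Gamma_{r,t}(\theta)$ as $N\to\infty$. For $r>t$ we have $Q_{t+N}(r)\ge F(t)$. So $s$ is eventually the unique optimal last changepoint, and it cannot have been discarded by time $t$. This is the argument behind Proposition 1 of Runge, Truong and Querné (2025).

It remains to construct such a $\theta$ whenever
$$t\ge n/2\qquad\text{and}\qquad1\le t-s\le\frac{dn}{2400\beta\log n}. \tag{12}$$
Note that $s\ge n/4$ here. Summing over $t$ then proves the theorem.

For fixed weight vectors $a$ and $b$, Bernstein's inequality gives, with probability at least $1-n^{-6}$,
$$\Big|\Big\langle\sum a_iy_i,\sum b_iy_i\Big\rangle-d\langle a,b\rangle\Big|\le C'|a||b|\sqrt{d\log n}, \tag{13}$$
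where $C'$ is absolute. We assume (13) for the $O(n^3)$ pairs used below. With $a=b$ it gives $|\sum b_iy_i|^2\le2d|b|^2$.

Let $S_r=y_1+\dots+y_r$. Every segment mean lies in $\Theta$, and fitting it reduces the loss of the segment by at most $d$ compared with $\theta=0$. As $\beta>2d$, no changepoint is ever fitted, and $F(r)=\mathcal C(0,r)$ for $r\ge1$. Therefore
$$F(r)+\Gamma_{r,t}(\theta)=\Gamma_{0,t}(\theta)-P_r,\qquad P_0=\beta,\quad P_r=\frac{|S_r-r\theta|^2}{2r}\ \ (r\ge1).$$
We must make $P_s$ the unique maximum.

Take $\theta=S_s/s+v$, where $|v|^2=4\beta/s$ and $v$ has the direction of
$$\zeta=\sum_{i\le t}a_iy_i,\qquad a_i=\begin{cases}(i-s)^{-1/2},&i>s,\\-(s+1-i)^{-1/2},&i\le s.\end{cases}$$
Then $\theta\in\Theta$ and $P_s=2\beta>P_0$. For $1\le r\le t$ with $r\ne s$, put $k=|r-s|$ and $D_r=S_r-(r/s)S_s=\sum b_iy_i$. Thus $S_r-r\theta=D_r-rv$. We have $|b|^2\le2k$, and $|b|^2\le r$ when $r<s$.

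If $r\le15s/16$, then, because $\beta\ge Cd$,
$$\sqrt{2P_r}\le\sqrt{2d}+2\sqrt{15\beta/16}<2\sqrt\beta=\sqrt{2P_s}.$$

If $r>15s/16$, we use the identity
$$P_s-P_r=\langle v,D_r\rangle-\frac{(r-s)|v|^2}{2}-\frac{|D_r|^2}{2r}.$$
Here $|D_r|^2/(2r)\le3dk/s\le k|v|^2/2$. It therefore suffices to have $\langle v,D_r\rangle>0$ when $r<s$, and $\langle v,D_r\rangle>k|v|^2$ when $r>s$.

Since $\sqrt k\le\sum_{j\le k}j^{-1/2}\le2\sqrt k$, we have $\langle a,b\rangle\ge\sqrt k$ for $r>s$. For $r<s$ we have $\langle a,b\rangle\ge\sqrt k-2k/\sqrt s\ge\sqrt k/2$. Also $|a|^2\le4\log n$. As $d\ge C\log^2n$, (13) gives $\langle\zeta,D_r\rangle\ge d\sqrt k/4$ and $|\zeta|^2\le8d\log n$. Hence
$$\langle v,D_r\rangle\ge\frac{|v|}{12}\sqrt{\frac{dk}{\log n}}.$$
This is positive, and it exceeds $k|v|^2$ when $k<ds/(576\beta\log n)$. For $r>s$ that inequality follows from (12). □
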